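\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\operatorname{Tr}}
\newcommand{\e}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{A Sharp Threshold for the Divergence of High Moments
of Truncated Real Wigner Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moments $\E\T X^{2s}$ of $n\times n$ real symmetric Wigner
matrices whose i.i.d.\ elements are truncated at a level $U_n\to\infty$,
$U_n=O(\sqrt n/\ln^2n)$, and then centered and normalized. For every
centered law of finite variance that is not sub-Gaussian, we find an
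explicit scale $N_n$ with the following property. If $s_n/N_n$ tends to a
limit smaller than the universal constant $\gamma_*=8.406\ldots$, then the
moments are asymptotically equal to those of the GOE. If the limit is
greater than $\gamma_*$, then $4^{-s_n}\E\T X^{2s_n}$ diverges
exponentially, at a rate that we compute. We also prove that an almost
surely negligible truncation with bounded normalized moments of order
$n^{2/3}$ exists if and only if $\E\{a_{ij}^{12}/\ln^6(2+|a_{ij}|)\}$ is
finite. Hence the twelfth moment condition conjectured by Khorunzhiy is
sufficient for this property but is not necessary.
\end{abstract}

{\it Running title:} Threshold for Divergence of Moments

\section{Truncated Wigner ensembles}

Let $\{a_{ij},\,1\le i\le j\}$ be independent copies of a real random
variable $a$ such that
\begin{equation}\label{basic}
\E a=0,\qquad \E a^2=v^2\in(0,\infty).
\end{equation}
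The law of $a$ need not be symmetric. Given $U_n>0$, put
$\hat a_{ij}=a_{ij}\mathbf 1_{\{|a_{ij}|<U_n\}}$. We write $A^{(n)}$ and
$\hat A^{(n)}$ for the $n\times n$ real symmetric matrices with the elements
$a_{ij}/\sqrt n$ and $\hat a_{ij}/\sqrt n$, and $G$ for the GOE matrix with
$\E G_{ij}^2=(1+\delta_{ij})/n$. Our subject is the relation between
\[
\hat M_{2s}=\E\T(\hat A^{(n)})^{2s}\qquad\text{and}\qquad Z_s=\E\T G^{2s}
\]
when $s$ grows with $n$. The spectral edge corresponds to the regime
\begin{equation}\label{edge}
s_n=\lfloor\vartheta n^{2/3}\rfloor,\qquad \vartheta>0,
\end{equation}
in which $4^{-s_n}Z_{s_n}$ has a finite limit $\mathcal L(\vartheta)$ \cite{S}.

Soshnikov \cite{S}, continuing his work with Sinai \cite{SS}, proved that
the limit is the same for symmetric sub-Gaussian elements. Polynomial tails
were considered by Ruzmaikina \cite{R}, and non-symmetric sub-Gaussian laws
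by Banerjee \cite{B}. For symmetric laws with
$\E|a|^{12+\delta}<\infty$, Khorunzhiy \cite{K1} found a truncation
$U_n=n^{1/6-\e}$ such that
\begin{equation}\label{as}
\PP\{A^{(n)}\ne\hat A^{(n)}\text{ for infinitely many }n\}=0
\end{equation}
and $(4v^2)^{-s_n}\hat M_{2s_n}\to\mathcal L(\vartheta)$. In \cite{K2} he
showed that the same sequence is unbounded if $U_n=2n^{1/6+\e}$ and $a$ has
an even density whose tail is
\begin{equation}\label{dens}
C_\varphi|x|^{-13}\varphi(x),\qquad 1/\ln|x|\le\varphi(x)\le1,
\end{equation}
with monotone $\varphi$. He conjectured that $\E a^{12}<\infty$ is necessary
and sufficient both for the bound on the moments and for edge universality.
Lee and Yin \cite{LY} later proved that edge universality is equivalent to
$x^4\PP\{|a|\ge x\}\to0$. Their theorem does not decide the question about
the moments, which are sensitive to events of probability $e^{-cs_n}$.

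In this paper we locate the point at which the moments cease to be
universal. Let $\hat v_n^2$ be the variance of $\hat a$, and put
\[
\xi_{ij}=\frac{\hat a_{ij}-\E\hat a_{ij}}{\hat v_n},\qquad
X_{ij}=\frac{\xi_{ij}}{\sqrt n},\qquad \tilde M_{2s}=\E\T X^{2s}.
\]
For symmetric laws, $\hat M_{2s}=\hat v_n^{2s}\tilde M_{2s}$. Write
$\xi=\xi_{12}$, and let $\rho=\rho_n$ be the least positive number such that
\begin{align}
\E e^{t\xi}&\le e^{\rho^2t^2/8}\quad\text{for all real }t,\label{C}\\
\E\xi^2e^{\xi^2/\rho^2}&\le2.\label{St}
\end{align}
It exists because $\xi$ is bounded, and $\rho\ge2$ by \eqref{C}. Finally, set
\[
N_n=\frac n{\rho_n^2},\qquad
\gamma_*=\min_{y>0}\frac{e^{2y}}{2\ln\cosh y}=8.406\ldots
\]
We can now state the main result.

\begin{theorem}
Assume \eqref{basic} and $\E e^{ca^2}=\infty$ for all $c>0$. Let
$U_n\to\infty$ with $U_n=O(\sqrt n/\ln^2n)$, and let $s_n$ be positive
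integers such that $s_n/N_n\to\gamma\in[0,\infty]$.

{\rm(i)} If $\gamma<\gamma_*$, then $\tilde M_{2s_n}/Z_{s_n}\to1$.

{\rm(ii)} If $\gamma\ge\gamma_*$, then
\[
\lim_{n\to\infty}\frac1{s_n}\ln\frac{\tilde M_{2s_n}}{4^{s_n}}
=F(\gamma):=\sup_{y>0}\Big\{2\ln\cosh y-\frac{e^{2y}}\gamma\Big\}.
\]
Here $F(\gamma_*)=0$, $F(\gamma)>0$ for $\gamma>\gamma_*$, and
$F(\infty)=\infty$.
\end{theorem}

For polynomial tails the scale $N_n$ has a simple form.

\begin{theorem}
Assume \eqref{basic} and suppose that, for some $\alpha>2$ and every
$\e\in(0,1)$,
\begin{equation}\label{tail}
\PP\{(1-\e)x\le|a|<x\}=x^{-\alpha+o(1)},\qquad x\to\infty.
\end{equation}
If $U_n\to\infty$, then
\begin{equation}\label{Nn}
N_n=(1+o(1))\min\{\alpha/2,\ \alpha-2\}\ \frac{v^2n\ln U_n}{U_n^2}.
\end{equation}
If $\alpha>8$, $U_n=un^{1/6}\sqrt{\ln n}$ with $u>0$, and $s_n$ is given by
\eqref{edge}, then
\begin{equation}\label{dich}
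\lim_{n\to\infty}\frac{\hat M_{2s_n}}{(4v^2)^{s_n}}=
\begin{cases}
\mathcal L(\vartheta),&\text{if }12\vartheta u^2<\alpha\gamma_*v^2,\\
+\infty,&\text{if }12\vartheta u^2>\alpha\gamma_*v^2.
\end{cases}
\end{equation}
\end{theorem}

The densities \eqref{dens} satisfy \eqref{tail} with $\alpha=12$. For them,
the level $2n^{1/6+\e}$ of \cite{K2} is replaced by the exact threshold
$v(\gamma_*/\vartheta)^{1/2}n^{1/6}\sqrt{\ln n}$, and the moments are
universal below it. Our last theorem gives the moment condition sought in
\cite{K2}.

\begin{theorem}
Assume \eqref{basic}, and let $s_n$ be given by \eqref{edge}. The following
statements are equivalent.

{\rm(a)} $\E\{a^{12}/\ln^6(2+|a|)\}<\infty$.

{\rm(b)} There is a sequence $U_n$ satisfying \eqref{as} such that
$(4v^2)^{-s_n}\hat M_{2s_n}\to\mathcal L(\vartheta)$ for every $\vartheta>0$.

{\rm(c)} There is a sequence $U_n$ satisfying \eqref{as} such that
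$(4v^2)^{-s_n}\hat M_{2s_n}$ is bounded for some $\vartheta>0$.
\end{theorem}

Thus twelve moments are enough, and no symmetry is required. They are not
necessary: every law \eqref{dens} has $\E a^{12}=\infty$ and satisfies (a).

Let us indicate where the ingredients of the proofs come from. Polygon
gluings are a classical description of Gaussian moments \cite{HZ}. The use of
Chebyshev polynomials to remove backtracking follows Feldheim and Sodin
\cite{FS}; see \cite{LZ} for a version with gluings and deformed Gaussian
matrices. Conditioning on the non-Gaussian summand of a Gaussian divisible
matrix is the method of Johansson \cite{J}; we use a complex summand, so that
no divisibility is needed. The closest work on the large deviation side is
that of Augeri and Basak \cite{AB} on sparse matrices with sub-Gaussian
weights; see also \cite{A}. The competition between a clique and a vertex of
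high degree, the quadratic cost of a clique, the decoupling of the large
elements, and the splitting of an eigenvector by the size of its coordinates
all appear in \cite{AB}. We adapt these ideas to truncations of an arbitrary
law.

\section{Proof of Theorem 1}

The proof has two parts. In Subsections 2.1 and 2.2 we cut the Chebyshev
expansion of $x^{2s}$ at a degree that is a small multiple of $N_n$, and show
that the mean trace of the resulting polynomial is universal. The remainder
matters only when $X$ has an eigenvalue at a positive distance from $[-2,2]$.
In Subsections 2.3 and 2.4 we find the exponential order of the probability of
this event.

By scaling we take $v=1$ in the rest of the paper, and we usually omit the
index $n$. The letters $C,c$ denote positive constants that do not depend on
$n$ and may change from line to line. In Subsections 2.1 and 2.2 they are
absolute. The letter $g$ denotes a standard Gaussian variable independent of
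everything else. We use the following known facts.

\begin{itemize}
\item[(F1)] Let $\Omega$ be a $\nu\times\nu$ symmetric matrix with independent
centered elements such that $\E\exp(\Omega_{ij}^2/16)\le2$. Then
$\E\|\Omega\|^k\le(C(\nu+k))^{k/2}$ for $k\ge1$ \cite[Section 4.4]{V}. For the
GOE, $\PP\{\|G\|\ge2+t\}\le2e^{-nt^2/4}$ \cite{DS}.

\item[(F2)] Let $W=(w_{ij}/\sqrt n)$ be symmetric with i.i.d.\ centered
$w_{ij}$, $|w_{ij}|\le M$. Then
$\E\|W\|\le C(\E w_{12}^2)^{1/2}+CM\sqrt{\ln n/n}$ \cite{BH}. If $\Phi$ is
convex and 1-Lipschitz in the operator norm, then
$\PP\{\Phi(W)\ge\E\Phi(W)+t\}\le Ce^{-cnt^2/M^2}$ \cite{T}.

\item[(F3)] If in (F2) the bound $M$ is fixed and $\E w_{ij}^2=1$, then
$\E\lambda_{\max}(W+\theta uu^{\top})\to\theta+1/\theta$ for each $\theta>1$,
uniformly in unit vectors $u$. This follows from \cite[Theorem 2.7]{KY}; the
different normalization of the diagonal there changes $W$ by $O(n^{-1/2})$ in
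norm.

\item[(F4)] Let $\Delta$ be the supremum of a family of linear forms in
finitely many independent centered variables. Suppose that each term of each
form is bounded by $\beta$ in absolute value and each form has variance at
most $V$. Then \cite[Theorem 1.1]{KR}
\[
\PP\{\Delta\ge\E\Delta+t\}\le\exp\{-t^2/(2V+4\beta\,\E\Delta+3\beta t)\}.
\]
\end{itemize}

\subsection{Gluings with free sides}

Consider a polygon with $\ell$ numbered sides. Each side has two {\it ends},
and two ends meet at each corner. A {\it gluing} is a collection of disjoint
pairs of sides together with, for each pair, one of the two ways to identify
the ends of one side with those of the other. The unpaired sides are
{\it free}.

Link two ends if they meet at a corner, if they are identified, or if they
belong to the same free side. Each end has two links, so the ends form
disjoint cycles, which we call the {\it vertices} of the gluing. Suppose that
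exactly $r$ vertices contain free sides, and that they contain
$k_1\ge\dots\ge k_r$ of them. Then $\lambda=(k_1,\dots,k_r)$ is the {\it type}
of the gluing, and $|\lambda|=\sum k_i$. The {\it weight} of the gluing is
$n^{V_0-E}$, where $E$ is the number of pairs and $V_0$ is the number of
vertices with no free side.

Let $c_\lambda(x^\ell)$ be the total weight of the gluings of type $\lambda$.
Put $c_\emptyset(1)=n$ and $c_\lambda(1)=0$ for $\lambda\neq\emptyset$, and
extend $c_\lambda$ linearly to all polynomials. We have
$\E G_{ij}G_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/n$. Wick's
formula therefore gives, for every polynomial $f$ and every non-random
complex matrix $Y=Y^\top$,
\begin{equation}\label{wick}
\E\T f(G+Y)=\sum_\lambda c_\lambda(f)\prod_{i=1}^r\T Y^{k_i}.
\end{equation}
Indeed, the sum over the indices along a vertex with $k\ge0$ free sides is
$\T Y^k$. In particular, $Z_s$ is the total weight of the gluings of the
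$2s$-gon that have no free sides. Those that produce plane trees show that
\begin{equation}\label{cat}
Z_s\ge\frac n{s+1}\binom{2s}s.
\end{equation}

\subsubsection{Elimination of the free sides}

\begin{lemma}
Let $2s\le n$, and let $\lambda$ have $r\ge1$ parts. Then
\[
c_\lambda(x^{2s})\le\frac1{r!}\Big(\frac{4s}n\Big)^rC^{|\lambda|}Z_s.
\]
\end{lemma}

\begin{pf}
We may assume that $K=|\lambda|$ is even and $K\le2s$. Take a gluing of type
$\lambda$ and cut each free side into two halves by a new corner. This gives a
polygon with $2s+K$ sides.

Consider a vertex with $k\ge1$ free sides. If we delete the $k$ links along
these sides, the cycle breaks into $k$ paths. Each path joins two distinct
ends of free sides. Glue together the two halves that carry these ends, old
end to old end and new end to new end. Each path then closes into a vertex,
and the $k$ new corners form one more vertex, which we mark.

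Having done this at all $r$ vertices, we get a gluing with no free sides,
$E+K$ pairs and $V_0+K+r$ vertices. Its weight is $n^r$ times the original
weight. The new corners are exactly the corners of the marked vertices, so the
original gluing is determined by the new one and its set of marked vertices.
There are at most $(4s)^r/r!$ choices of this set. Hence
\[
c_\lambda(x^{2s})\le\frac1{r!}\Big(\frac{4s}n\Big)^rZ_{s+K/2}.
\]
By the Cauchy--Schwarz inequality, $Z_{m+1}/Z_m$ is non-decreasing in $m$.
Using (F1) and \eqref{cat}, we get $Z_{m+1}/Z_m\le(Z_{2n}/Z_n)^{1/n}\le C$
for $m\le n$. The lemma follows.
\end{pf}

\subsubsection{Chebyshev polynomials and leaves}

Define the polynomials $\Psi_\ell$ by $\Psi_\ell(w+1/w)=w^\ell+w^{-\ell}$.
For an integer $L\ge0$ put
\begin{equation}\label{fL}
f_L(x)=\binom{2s}s+\sum_{j=1}^{\min(L,s)}\binom{2s}{s+j}\Psi_{2j}(x).
\end{equation}
By the binomial formula, $f_L(x)=x^{2s}$ when $L\ge s$.

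\begin{lemma}
If $\lambda\ne\emptyset$, then $0\le c_\lambda(f_L)\le c_\lambda(x^{2s})$.
If $|\lambda|>2L$, then $c_\lambda(f_L)=0$.
\end{lemma}

\begin{pf}
The second claim holds because $\deg f_L\le2L$. For the first, it is enough to
show that $c_\lambda(\Psi_\ell)\ge0$ for $\ell\ge2$. The classical formula for
the coefficients of $\Psi_\ell$ reads
\[
\Psi_\ell(x)=\sum_{j\le\ell/2}(-1)^j\frac\ell{\ell-j}\binom{\ell-j}jx^{\ell-2j}
=\sum_J(-1)^{|J|}x^{\ell-2|J|},
\]
where $J$ runs over the sets of pairwise non-adjacent corners of the
$\ell$-gon.

Call a corner a {\it leaf} if the two ends that meet there are identified with
each other. In a gluing of non-empty type no two leaves are adjacent. Deleting
the two sides at a leaf lowers both $V_0$ and $E$ by one and preserves the
type. Thus $c_\lambda(x^{\ell-2|J|})$ is the total weight of those gluings of
the $\ell$-gon of type $\lambda$ in which all corners of $J$ are leaves. By
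inclusion and exclusion, $c_\lambda(\Psi_\ell)$ is the total weight of the
gluings of type $\lambda$ with no leaves, and this is non-negative.
\end{pf}

\subsection{Systems of trajectories and their weights}

The next estimate uses only $\E\xi=0$, $\E\xi^2=1$, $\rho\ge2$ and \eqref{St}.
Put
\[
\eta=\max\big\{\rho^{-1},\ (\E\xi^2\min\{1,\xi^2/\rho^2\})^{1/2}\big\}\le1.
\]

\begin{proposition}
There are absolute constants $\delta,C>0$ such that, for $4s\le n$ and
$L=\lfloor\delta N\rfloor$,
\[
|\E\T f_L(X)-\E\T f_L(G)|\le Z_s\big(e^{C\eta s/N}-1\big).
\]
\end{proposition}

\begin{pf}
Let $X,G,G'$ be independent, with $G'$ a copy of $G$, and set $Y=X+\ii G'$.
All positive integer powers of an element of $G+\ii G'$ have mean zero. Hence
$\E\T f_L(X)=\E\T f_L(G+Y)$. Put $z=4s/n\le1$. By \eqref{wick} and Lemmas 1
and 2,
\begin{equation}\label{multi}
\frac{|\E\T f_L(X)-\E\T f_L(G)|}{Z_s}\le
\sum_{r\ge1}\frac{z^r}{r!}
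\sum_{\substack{k_1,\dots,k_r\ge1\\K=\sum k_i\le2L}}
C_0^K\,\Big|\E\prod_{i=1}^r\T Y^{k_i}\Big|,
\end{equation}
where $C_0$ is the constant of Lemma 1.

Expand the traces into a sum over systems $(I_1,\dots,I_r)$ of closed
trajectories in $\{1,\dots,n\}$. The weight $\Pi$ of a system is the
expectation of the product of the elements of $Y$ along its $K$ steps. Its
frame is the non-oriented graph of the edges and loops that it visits. The
weight factorizes over the connected components of the frame. We drop the
condition that different components be disjoint and apply the exponential
formula. This bounds the right-hand side of \eqref{multi} by $e^\Sigma-1$,
where
\[
\Sigma=\sum_{K\le2L}\ \sum_{\nu\le K}\Sigma_{K,\nu},\qquad
\Sigma_{K,\nu}=C_0^K\sum_{r\ge1}\frac{z^r}{r!}\sum_{(I_1,\dots,I_r)}|\Pi|.
\]
The last sum is over connected systems with $K$ steps that visit exactly $\nu$
sites.

We first estimate the weights. The variables $y_{ij}=\sqrt nY_{ij}$ satisfy
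$\E y_{ij}=0$ and $\E y_{ij}^2=-\delta_{ij}$. For $k\ge3$ and $x\ge0$ we have
$x^{k-2}\le\min\{1,x\}\sqrt{k!}\,e^{x^2/2}$. Take $x=|\xi|/\rho$ and use the
Cauchy--Schwarz inequality and \eqref{St}. This gives
$\E|\xi|^k\le\eta\rho^{k-2}\sqrt{2\,k!}$.

Let $\omega$ equal $2|g|$ with probability $1/3$ and $-|g|$ with probability
$2/3$. Then $\E\omega=0$, and $\E\omega^k\ge\E|g|^k\ge c^k\sqrt{k!}$ for all
$k\ge2$. Since $\eta\rho\ge1$, we obtain
\begin{equation}\label{ymom}
|\E y_{ij}^k|\le C^k\eta\rho^{k-2}\,\E\omega^k,\qquad k\ge3.
\end{equation}

Let $\nu\ge2$ and $\Pi\ne0$. Each loop is then passed at least twice, and each
other edge at least three times. There are at least $\nu-1$ edges that are not
loops. If $k_e$ denotes the number of passages of $e$, it follows that
\[
|\Pi|\le C^Kn^{-K/2}\,\eta\,\rho^{K-2(\nu-1)}\prod_e\E\omega^{k_e}.
\]
If the frame without its loops is a tree, then each of its edges is passed an
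even number of times, and $K\ge4(\nu-1)$. Otherwise it has at least $\nu$
edges, and $K\ge3\nu$. In both cases
\begin{equation}\label{excess}
K\ge4,\qquad K/2-\nu\ge(K-4)/6.
\end{equation}

Next we count the systems. Fix the set of $\nu$ sites and the lengths
$k_1,\dots,k_r$. Let $\Omega$ be the $\nu\times\nu$ symmetric matrix of
independent copies of $\omega$. All moments of $\omega$ are non-negative, so
the sum of $\prod_e\E\omega^{k_e}$ over our systems is at most
\[
\E\prod_{i=1}^r\T\Omega^{k_i}\le\nu^r\,\E\|\Omega\|^K\le\nu^r(CK)^{K/2},
\]
by (F1). There are at most $n^\nu/\nu!\le e^K(n/K)^\nu$ choices of the sites
and at most $2^K$ choices of the lengths. Also
$\sum_{r\ge1}(z\nu)^r/r!\le ze^K$. Multiplying these bounds, we get
\[
\Sigma_{K,\nu}\le C^K\eta\,\frac sN\Big(\frac KN\Big)^{K/2-\nu},\qquad\nu\ge2.
\]
If $\nu=1$, the frame is one loop and $K\ge2$. In the same way,
\[
\Sigma_{K,1}\le C^Kz\,n^{1-K/2}\rho^{K-2}K^{K/2}
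\le C^K\eta\,\frac sN\Big(\frac KN\Big)^{K/2-1}.
\]
Now $K/N\le2\delta$. If $\delta$ is small enough, then \eqref{excess} yields
\[
\Sigma\le\eta\,\frac sN\Big(\sum_{K\ge4}KC^K(2\delta)^{(K-4)/6}
+\sum_{K\ge2}C^K(2\delta)^{K/2-1}\Big)\le C\eta\,\frac sN.
\]
\end{pf}

\subsection{Estimate from above for the tail of $\|X\|$}

Until the end of Section 2 we assume the hypotheses of Theorem 1. As
$U\to\infty$, we have $\xi\to a$ almost surely, and for large $n$
\begin{equation}\label{dom}
|\xi|\le(1+o(1))U\le2U,\qquad|\xi|\le2(|a|+1).
\end{equation}
Hoeffding's lemma gives $\rho\le4U$. Since $a$ is not sub-Gaussian, Fatou's
lemma and \eqref{St} give $\rho\to\infty$. Consequently
\begin{equation}\label{scales}
\eta\to0,\qquad N=o(n),\qquad N\ge c\ln^4n.
\end{equation}

\begin{proposition}
For every $\theta>1$,
\begin{equation}\label{ldp}
\lim_{n\to\infty}N^{-1}\ln\PP\{\|X\|\ge\theta+1/\theta\}=-\theta^2.
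\end{equation}
Moreover, there are $c,t_0>0$ such that for all large $n$
\begin{equation}\label{far}
\PP\{\|X\|\ge t\}\le e^{-cNt},\qquad t\ge t_0.
\end{equation}
\end{proposition}

Here we prove \eqref{far} and the upper bound in \eqref{ldp}. The lower bound
is proved in Subsection 2.4.

\subsubsection{The matrix of large elements}

Put $T=\rho^{3/4}$, $b=\xi\mathbf 1_{\{|\xi|>T\}}$ and $\bar b=b-\E b$. Let
$B^0=(b_{ij}/\sqrt n)$ and $B=(\bar b_{ij}/\sqrt n)$. We have $|\E b|\le1/T$,
and $\E b^2\to0$ by \eqref{dom}. For fixed $\kappa\in(0,1)$, H\"older's
inequality and \eqref{St} give
\begin{equation}\label{b1}
\E b^2e^{\kappa b^2/\rho^2}\le2(\E b^2)^{1-\kappa}\to0,\qquad
\E\{e^{b^2/\rho^2};\,b\ne0\}\le2/T^2.
\end{equation}
We also have, uniformly in $t$,
\begin{align}
\ln\E e^{t\bar b}&\le(1+o(1))\rho^2t^2/8&&\text{for all real }t,\label{b2}\\
\ln\E e^{t\bar b}&\le o(1)\,t^2&&\text{for }|t|\le1/\rho.\label{b3}
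\end{align}
Indeed, $\xi-\bar b$ is centered and lies in an interval of length $2T$. So
\eqref{C}, Hoeffding's lemma and H\"older's inequality give
$\ln\E e^{t\bar b}\le(\rho/2+T)^2t^2/2$, which is \eqref{b2}. Estimate
\eqref{b3} follows from $\ln\E e^{t\bar b}\le t^2\,\E b^2e^{|tb|}$ and
\eqref{b1}.

\begin{lemma}
For every $\theta>0$,
$\limsup N^{-1}\ln\PP\{\|B\|>\theta\}\le-\theta^2$. The bound \eqref{far}
holds with $B$ in place of $X$.
\end{lemma}

\begin{pf}
Fix $\e\in(0,1/4)$ and put
\[
\kappa=1-\e,\qquad R=\lceil(\ln\rho)^{3/2}\rceil,\qquad
D=\lceil N/(\ln\rho)^{3/2}\rceil.
\]
By \eqref{scales}, $R<D<n$ for large $n$. The assumption on $U$ gives
$RU/\sqrt n\to0$.

{\it Vectors with small coordinates.} Let $\Delta$ be the supremum of
$|\la y,By\ra|$ over $\|y\|\le1$, $\|y\|_\infty\le D^{-1/2}$. By (F2),
$\E\Delta\le\E\|B\|\to0$. We apply (F4) with $V=2/n$ and
$\beta=6U/(D\sqrt n)$. Both $NV$ and $N\beta$ tend to zero. Hence there is a
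sequence $\Lambda_n\to\infty$ such that
\begin{equation}\label{Delta}
\PP\{\Delta\ge t\}\le e^{-\Lambda_nNt},\qquad t\ge\e.
\end{equation}

{\it Discretization.} Let $S=S_1\cup S_2$ be a disjoint union of sets of
indices, with $|S_1|=R$ and $|S|=D$. In the set of vectors $x\in\mathbb R^S$
such that $\|x\|\le1$ and $|x_i|\le R^{-1/2}$ on $S_2$, choose an $\e$-net of
at most $(3/\e)^D$ points. The number of triples $(S_1,S_2,x)$ with $x$ in the
net is at most $(6en/(\e D))^D$. This is $e^{o(N)}$, because
$\ln(n/D)=O(\ln\rho)$.

Given a triple, let $x^{(1)},x^{(2)}$ be the restrictions of $x$ to $S_1,S_2$,
and put $\mu_l=\|x^{(l)}\|^2+\e$. Define
\[
q=\frac{\la x,Bx\ra-\la x^{(1)},Bx^{(1)}\ra}{(\mu_2^2+2\mu_1\mu_2)^{1/2}},\quad
h=\frac{\|(B^0x^{(1)})_{S^c}\|}{\sqrt{\mu_1}},\quad
p=\frac{\|(Bx^{(2)})_{S^c}\|}{\sqrt{\mu_2}}.
\]
These three variables depend on disjoint sets of elements, so they are
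independent. Let $\Xi$ be the maximum of $q^2+h^2+2p^2$ over all triples. We
claim that for large $n$
\begin{equation}\label{det}
(1-3\e)\|B\|\le(1+5\e)\sqrt\Xi+\Delta+\e.
\end{equation}

Take a unit vector $u$ with $|\la u,Bu\ra|=\|B\|$. Let $S_1$ and $S$ carry its
$R$ and its $D$ largest coordinates in absolute value. Let $y=u_{S^c}$, and
let $x$ be a point of the net within $\e$ of $u_S$. Then
$\|y\|_\infty\le D^{-1/2}$ and $|\la x+y,B(x+y)\ra|\ge(1-3\e)\|B\|$. Two terms
of this form are negligible:
\[
|\la x^{(1)},Bx^{(1)}\ra|\le3RU/\sqrt n\to0,\qquad
|\la y,(B-B^0)x^{(1)}\ra|\le\sqrt R/T\to0.
\]
With $\mu_0=\|y\|^2$, we obtain
\[
(1-3\e)\|B\|\le|q|(\mu_2^2+2\mu_1\mu_2)^{1/2}+2h\sqrt{\mu_0\mu_1}
+2p\sqrt{\mu_0\mu_2}+\Delta+\e.
\]
Now \eqref{det} follows from the Cauchy--Schwarz inequality, since
\[
\mu_2^2+2\mu_1\mu_2+4\mu_0\mu_1+2\mu_0\mu_2
=(\mu_0+\mu_1+\mu_2)^2-(\mu_0-\mu_1)^2\le(1+5\e)^2.
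\]

{\it Exponential moments.} All estimates below are uniform over the triples.
The variable $q$ is a linear form in the $\bar b_{ij}$, $i\le j$, and the sum
of the squares of its coefficients is at most $2/n$. By \eqref{b2},
\[
\E e^{\kappa Nq^2}=\E e^{\sqrt{2\kappa N}gq}\le\E e^{(\kappa+o(1))g^2/2}=O(1).
\]

Next, $Nh^2$ is a sum of $n-D$ independent copies of $\zeta^2/\rho^2$. Here
$\zeta=\sum_{i\le R}w_ib_i$, the $b_i$ are independent copies of $b$, and
$\|w\|\le1$. If at most one $b_i$ is non-zero, then
\[
e^{\kappa\zeta^2/\rho^2}\le1+\rho^{-2}\sum_iw_i^2b_i^2e^{\kappa b_i^2/\rho^2}.
\]
Otherwise we use $\zeta^2\le\sum b_i^2$. By \eqref{b1} and $T^4=\rho^3$,
\[
\E e^{\kappa\zeta^2/\rho^2}\le1+o(\rho^{-2})+\sum_{k\ge2}(2R/T^2)^k
=1+o(\rho^{-2}).
\]
Therefore $\E e^{\kappa Nh^2}\le e^{o(N)}$.

Similarly, $Np^2$ is a sum of $n-D$ independent copies of $\zeta^2/\rho^2$,
where now $\zeta=\sum w_i\bar b_i$ with $\|w\|\le1$ and
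$\|w\|_\infty\le(\e R)^{-1/2}$. Write
$\E e^{2\kappa\zeta^2/\rho^2}=\E e^{2\sqrt\kappa g\zeta/\rho}$. We apply
\eqref{b3} to each $\bar b_i$ when $4g^2\le\e R$, and \eqref{b2} otherwise.
The result is at most
\[
\E e^{o(1)g^2/\rho^2}+\E\{e^{(\kappa+o(1))g^2/2};\,4g^2>\e R\}
\le1+o(\rho^{-2})+Ce^{-cR}=1+o(\rho^{-2}).
\]
Therefore $\E e^{2\kappa Np^2}\le e^{o(N)}$.

Using independence and summing over the triples, we get
$\E e^{\kappa N\Xi}\le e^{o(N)}$. Combine Markov's inequality with
\eqref{Delta} and \eqref{det}. The first assertion of the lemma follows by
letting $\e\to0$, and the second by taking $\e=1/10$.
\end{pf}

The elements of $\sqrt n(X-B)$ are centered, are bounded by $T+1$, and have
variance at most one. By (F2),
$\PP\{\|X-B\|\ge C+t\}\le Ce^{-cnt^2/T^2}$. Since $n/T^2=N\sqrt\rho$, this
estimate and Lemma 3 prove \eqref{far}.

\subsubsection{Addition of the small elements}

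Fix $\theta>1$ and $\e\in(0,1)$. Define $\xi^\circ=\xi$ if $|\xi|\le T$.
Otherwise let $\xi^\circ$ be an independent sample from the law of $\xi$
conditioned on $|\xi|\le T$. Then $\xi^\circ$ is independent of $b$, and
$\xi^\circ\to a$ in $L^2$. Let $\xi^M$ be the variable
$\max\{-M,\min\{\xi^\circ,M\}\}$, centered and normalized to variance one. We
do this independently for all $i\le j$ and write
\[
X=H+B+W,\qquad H=(\xi^M_{ij}/\sqrt n).
\]
The matrices $H$ and $B$ are independent. For fixed $M$, the elements of
$\sqrt nW$ are centered and bounded by $T+O(1)$. Their variance tends to zero
if first $n\to\infty$ and then $M\to\infty$. By (F2), we can fix $M$ such that
\begin{equation}\label{W}
\PP\{\|W\|>\e\}\le Ce^{-cN\sqrt\rho}.
\end{equation}

For every non-zero orthogonal projection $Q$,
\[
\lambda_{\max}(\pm H+\theta Q)=\max_{u=Qu,\ \|u\|=1}
\lambda_{\max}(\pm H+\theta uu^\top).
\]
For a given $u$, the function under the maximum exceeds $\theta+1/\theta+\e$
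with probability at most $Ce^{-cn}$, by (F2) and (F3). This function is
$2\theta$-Lipschitz in $u$. Take an $(\e/\theta)$-net of at most
$(3\theta/\e)^{\operatorname{rank}Q}$ unit vectors in the range of $Q$. We see
that there is $\delta_1>0$ such that, for all non-random $Q$ of rank at most
$\delta_1n$,
\begin{equation}\label{HQ}
\PP\{\lambda_{\max}(\pm H+\theta Q)>\theta+1/\theta+3\e\}\le Ce^{-cn}.
\end{equation}
By monotonicity this also holds for $Q=0$.

Now let $Q$ be the spectral projection of $B$ for the complement of
$[-\e,\e]$. Then
\[
\e^2\operatorname{rank}Q\le\T B^2\le\frac4n\sum_{i\le j}b_{ij}^2+\frac{2n}{T^2}.
\]
By \eqref{b1}, $\E e^{b^2/(2\rho^2)}=1+o(\rho^{-2})$. Markov's inequality thus
gives $\PP\{\operatorname{rank}Q>\delta_1n\}\le e^{-cnN}$. If
$\|B\|\le\theta$, then $\pm B\le\theta Q+\e$ as quadratic forms. We condition
on $B$ and use \eqref{W}, \eqref{HQ} and Lemma 3. Since $N=o(n)$, we obtain
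\[
\limsup N^{-1}\ln\PP\{\|X\|>\theta+1/\theta+5\e\}\le-\theta^2.
\]
As $\theta>1$ and $\e$ are arbitrary, the upper bound in \eqref{ldp} follows.

\subsection{Estimate from below for the tail of $\|X\|$}

Fix $1<\theta<\theta_1$ and put $z=\theta+1/\theta$. For an integer $k=o(n)$,
let $u$ be the unit vector whose first $k$ coordinates equal $k^{-1/2}$, and
let $\chi_j=k^{-1/2}\sum_{i\le k}\xi_{ij}$ for $j>k$. We shall change the laws
of some elements of the first $k$ rows and keep the independence. Under the
new measure $\PP^*$ the $\chi_j$ will be i.i.d., and we shall have
\begin{equation}\label{plant}
\begin{gathered}
|\la u,Xu\ra|\to q_0\ \text{in probability},\qquad
\mathbf E^*\chi_j\to0,\qquad\mathbf E^*\chi_j^2\to d,\\
\mathbf E^*\chi_j^4=o(n),\qquad q_0+d/\theta>z.
\end{gathered}
\end{equation}

Let us show that \eqref{plant} implies $\PP^*\{\|X\|\ge z\}\to1$. Let $X'$ be
the block of $X$ with indices greater than $k$, and let
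$\phi(x)=1/(z-\min\{x,2\})$. If $\|X\|<z$, then $z\mp X$ are positive
definite, and Schur's complement formula gives
\[
z\mp\la u,Xu\ra>n^{-1}\la\chi,(z\mp X')^{-1}\chi\ra
\ge n^{-1}\la\chi,\phi(\pm X')\chi\ra.
\]
The function $\phi$ is bounded and continuous, and $\chi$ is independent of
$X'$. Centering $\chi$ changes the last form by $o(1)$ in probability. Given
$X'$, the centered form has mean $(d+o(1))n^{-1}\T\phi(\pm X')$ and variance
$O(\mathbf E^*\chi_j^4/n)$. Since $|\xi|=o(\sqrt n)$, the semicircle law holds
for $X'$ \cite[Theorem 2.9]{BS}. Its Stieltjes transform at $z$ gives
$n^{-1}\T\phi(\pm X')\to1/\theta$ in probability. The displayed inequalities
thus contradict $q_0+d/\theta>z$ outside an event of probability $o(1)$.

Let $\mathcal H$ be the relative entropy of $\PP^*$ with respect to $\PP$.
Every event $\mathcal E$ satisfies the entropy inequality
$\PP^*(\mathcal E)\ln(1/\PP(\mathcal E))\le\mathcal H+\ln2$. Hence
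\begin{equation}\label{ent}
\ln\PP\{\|X\|\ge z\}\ge-(1+o(1))(\mathcal H+\ln2).
\end{equation}
By the minimality of $\rho$, one of the following two cases occurs for each
$n$. We may treat the two subsequences separately.

\medskip
{\it Case 1: a clique.} Suppose that $\psi(t)=\ln\E e^{t\xi}$ satisfies
$\sup_{t\neq0}\psi(t)/t^2=\rho^2/8$. Condition \eqref{St} gives
\begin{equation}\label{small}
\psi(t)\le\tfrac12t^2\,\E\xi^2e^{|t\xi|}\le et^2,\qquad|t|\le1/\rho.
\end{equation}
Also $\psi(t)/t^2\to0$ as $|t|\to\infty$. So for large $n$ the supremum is
attained at some $t$ with $|t|>1/\rho$. At this point
$m:=\psi'(t)=\rho^2t/4$. The law of $\xi$ tilted by $e^{t\xi-\psi(t)}$ has
mean $m$, so that $\rho/4\le|m|\le2U$. Its relative entropy is
$tm-\psi(t)=2m^2/\rho^2$.

Take $k=\lceil\theta_1\sqrt n/|m|\rceil$. Then $k\to\infty$ and $k=o(n)$. We
give the tilted law to all $\xi_{ij}$ with $i\le j\le k$. The variable
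$\la u,Xu\ra$ has mean $km/\sqrt n$ and variance $O(U^2/n)$. The $\chi_j$ have
mean zero, variance one and fourth moment $O(U^2)$. Thus \eqref{plant} holds
with $q_0=\theta_1$ and $d=1$, and
\[
\mathcal H=k(k+1)m^2/\rho^2=(\theta_1^2+o(1))N.
\]

{\it Case 2: a star.} Suppose that \eqref{St} is an equality, and fix $\e>0$.
The event $|\xi|\le T$ contributes at most $1+o(1)$ to the left-hand side of
\eqref{St}. By H\"older's inequality,
\[
1-o(1)\le\E b^2e^{b^2/\rho^2}\le(\E b^2)^{\e/(1+\e)}
\big(\E\xi^2e^{(1+\e)\xi^2/\rho^2}\big)^{1/(1+\e)}.
\]
So the last expectation tends to infinity. Put $d=1+\theta_1^2$. For large $n$
there is $\tau\in(0,(1+\e)/\rho^2]$ such that $\E\xi^2e^{\tau\xi^2}=d$. The
number $\mathcal Z=\E e^{\tau\xi^2}$ lies between $e^\tau$ and $1+\tau d$.

Take $k=1$ and tilt the laws of $\xi_{1j}$, $j\ge2$, by
$e^{\tau\xi^2}/\mathcal Z$. Then $\mathbf E^*\chi_j^2=d/\mathcal Z\to d$ and
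$\mathbf E^*\chi_j^4=O(U^2)$. By the Cauchy--Schwarz inequality,
\[
|\mathbf E^*\chi_j|\le|\E\xi(e^{\tau\xi^2}-1)|
\le\big((d-1)(\mathcal Z-1)\big)^{1/2}\to0.
\]
Thus \eqref{plant} holds with $q_0=0$, and
\[
\mathcal H=(n-1)(\tau d/\mathcal Z-\ln\mathcal Z)\le n\tau(d-1)
\le(1+\e)\theta_1^2N.
\]

In both cases we insert $\mathcal H$ into \eqref{ent} and let
$\theta_1\downarrow\theta$ and $\e\to0$. This completes the proof of
Proposition 2.

\subsection{Asymptotic behavior of $\tilde M_{2s}$}

For every $y>0$, relation \eqref{ldp} with $\theta=e^y$ gives
\begin{equation}\label{low}
4^{-s}\tilde M_{2s}\ge(\cosh y)^{2s}\exp\{-(e^{2y}+o(1))N\}.
\end{equation}
This proves the lower bound in (ii), and all of (ii) when $\gamma=\infty$.

Let $\gamma<\infty$. For $y_0>0$ put
$\mathcal R(y_0)=\E\{(\|X\|/2)^{2s};\ \|X\|\ge2\cosh y_0\}$. Then
\begin{equation}\label{up}
\limsup N^{-1}\ln\mathcal R(y_0)\le\Gamma(\gamma):=
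\max_{y\ge0}\{2\gamma\ln\cosh y-e^{2y}\}.
\end{equation}
Indeed, by \eqref{far} the event $\|X\|\ge t$ contributes at most $e^{-cNt/2}$
when $t$ is large and fixed. We divide $[2\cosh y_0,t]$ into finitely many
short intervals and apply \eqref{ldp} at the left end of each.

If $\gamma\ge\gamma_*$, then $\Gamma(\gamma)=\gamma F(\gamma)\ge0$. We have
$4^{-s}\tilde M_{2s}\le n(\cosh y_0)^{2s}+n\mathcal R(y_0)$ and $\ln n=o(N)$.
Letting $n\to\infty$ and then $y_0\to0$, we get the upper bound in (ii).

Now let $\gamma<\gamma_*$, so that $\Gamma(\gamma)<0$. Take
$L=\lfloor\delta N\rfloor$. Proposition 1 and \eqref{scales} show that
\begin{equation}\label{main}
\E\T f_L(X)-\E\T f_L(G)=o(Z_s).
\end{equation}
It remains to estimate $\bar f(x)=x^{2s}-f_L(x)$. By \eqref{fL},
$0\le\bar f(x)\le x^{2s}$ for $|x|\ge2$. Put $y_0=\delta^2/(4\gamma_*^2)$. If
$|x|\le2\cosh y_0$ and $j\le s$, then $|\Psi_{2j}(x)|\le2e^{2sy_0}$. For such
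$x$, Hoeffding's bound for the binomial tail and the inequality
$s\le\gamma_*N$ give
\[
4^{-s}|\bar f(x)|\le2\exp\{2sy_0-\delta^2N^2/s\}
\le2\exp\{-\delta^2N/(2\gamma_*)\}.
\]
Together with \eqref{up}, this yields $|\E\T\bar f(X)|\le n4^se^{-cN}$. The
same bound holds for $G$, by (F1) and $s=o(n)$. By \eqref{cat}, both
remainders are $O(N^{3/2}e^{-cN}Z_s)=o(Z_s)$. Adding them to \eqref{main}, we
obtain (i). This completes the proof of Theorem 1.

\section{Proof of Theorems 2 and 3}

We keep $v=1$. Relations \eqref{dom} hold whenever $U\to\infty$.

\subsection{Polynomial tails}

\begin{lemma}
If $\E|a|^p<\infty$ for some $p>2$ and $U\to\infty$, then
\[
\liminf\frac{U^2}{\rho^2\ln U}\ge c_p:=\min\{p/2,\ p-2\}.
\]
\end{lemma}

\begin{pf}
Let $0<c_1<c_p$ and $r^2=U^2/(c_1\ln U)$. We check that \eqref{C} and
\eqref{St} hold with $r$ in place of $\rho$. The function $x^2/\ln x$
increases on $[2,\infty)$. So \eqref{dom} gives
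$e^{\xi^2/r^2}\le2+|\xi|^{c_p}$ for large $n$. By dominated convergence,
\[
\E\xi^2e^{\xi^2/r^2}\to1,\qquad\E\{e^{2\xi^2/r^2};\,|\xi|>\sqrt r\}\to0.
\]
This proves \eqref{St}. As in \eqref{small}, it also proves \eqref{C} for
$|t|\le1/r$. For $|t|\ge1/r$ we use $t\xi\le r^2t^2/8+2\xi^2/r^2$ on the event
$|\xi|>\sqrt r$. On its complement, $t\xi\le|t|\sqrt r\le(2r^2t^2-1)/16$ for
large $r$. Hence
$\E e^{t\xi}\le(e^{-1/16}+o(1))e^{r^2t^2/8}$, uniformly in such $t$.
\end{pf}

\begin{lemma}
If $\E a^8<\infty$, $U\ge n^{1/6}$ and $s=O(n^{2/3})$, then
$\hat M_{2s}/\tilde M_{2s}\to1$.
\end{lemma}

\begin{pf}
We have $\hat A^{(n)}=\hat v_nX+\E\hat A^{(n)}$ and
$1-\hat v_n^2=O(U^{-6})=O(1/n)$. The matrix $\E\hat A^{(n)}$ has rank at most
one and norm $\sqrt n\,|\E\hat a|=o(\sqrt nU^{-7})=o(n^{-2/3})$. The
expression $(\E\T(\cdot)^{2s})^{1/(2s)}$ is a norm on random symmetric
matrices, and $\tilde M_{2s}\ge1$. The triangle inequality gives
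$\hat M_{2s}^{1/(2s)}=(1+o(1/s))\tilde M_{2s}^{1/(2s)}$.
\end{pf}

Assume \eqref{tail}. Then $a$ is not sub-Gaussian, and $\E|a|^p<\infty$ for
all $p<\alpha$. Lemma 4 gives the lower bound in \eqref{Nn}. On the other
hand, \eqref{C} and \eqref{St} imply
\[
\PP\{|\xi|\ge x\}\le2e^{-2x^2/\rho^2},\qquad
\PP\{|\xi|\ge x\}\le2x^{-2}e^{-x^2/\rho^2}.
\]
At $x=(1-2\e)U$ this probability is at least $U^{-\alpha+o(1)}$, by
\eqref{tail}. Taking logarithms and letting $\e\to0$, we get
$\limsup U^2/(\rho^2\ln U)\le\min\{\alpha/2,\alpha-2\}$. This proves
\eqref{Nn}.

If $\alpha>8$ and $U=un^{1/6}\sqrt{\ln n}$, then
$s_n/N_n\to12\vartheta u^2/\alpha$. So \eqref{dich} follows from Theorem 1 and
Lemma 5. This completes the proof of Theorem 2.

\subsection{The logarithmic moment condition}

Put $w_n=n^{1/6}\sqrt{\ln n}$. For each $u>0$, the sum of those $n$ for which
$uw_n\le x$ is of order $x^{12}/\ln^6x$ as $x\to\infty$. Hence, for each
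$u>0$, condition (a) is equivalent to
\begin{equation}\label{series}
\sum_nn\,\PP\{|a|\ge uw_n\}<\infty.
\end{equation}

Assume (a). Since \eqref{series} holds for all $u>0$, there is a sequence
$U'_n=o(w_n)$ with $\sum n\PP\{|a|\ge U'_n\}<\infty$. The sequence
$U_n=\max\{n^{1/6},U'_1,\dots,U'_n\}$ has the same two properties and
increases to infinity. By the Borel--Cantelli lemma, almost surely
$|a_{ij}|<U_j$ for all but finitely many pairs $i\le j$. This gives
\eqref{as}.

Lemma 4 with $p=8$ shows that $\rho^2=o(n^{1/3})$. So $s_n/N_n\to0$ for every
$\vartheta$. In Proposition 1 we then have $f_L(x)=x^{2s}$ for large $n$.
Since $\eta\le1$, it follows that $\tilde M_{2s_n}/Z_{s_n}\to1$. Lemma 5 now
gives (b). Clearly (b) implies (c).

Assume (c). We have $\T(\hat A^{(n)})^{2s}\ge(n^{-1}\sum_j\hat a_{1j}^2)^s$.
Let $u^2=50/\vartheta$ and put
\[
D=\lceil8n/(uw_n)^2\rceil,\qquad p_n=\PP\{uw_n\le|a|<U_n\}.
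\]
Consider the event that $uw_n\le|a_{1j}|<U_n$ for $D$ prescribed indices $j$.
It shows that, for large $n$,
\begin{equation}\label{hub}
4^{-s}\hat M_{2s}\ge2^sp_n^D.
\end{equation}
If $p_n\ge n^{-3}$, the right-hand side is at least
$\exp\{(\ln2-12/25+o(1))\vartheta n^{2/3}\}$, which tends to infinity. So (c)
forces $p_n<n^{-3}$ for all large $n$.

The events $\{|a_{in}|\ge U_n\}$, $1\le i\le n<\infty$, are independent. By
\eqref{as}, almost surely only finitely many of them occur. The second
Borel--Cantelli lemma gives $\sum n\PP\{|a|\ge U_n\}<\infty$. Adding
$\sum np_n<\infty$, we obtain \eqref{series} and hence (a). This completes the
proof of Theorem 3.

\section{Concluding remarks}

The walks constructed in \cite{K2} travel back and forth along the edges of a
star. This mechanism corresponds to condition \eqref{St} and to the number
$\alpha-2$ in \eqref{Nn}. The number $\alpha/2$ comes from the clique of
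Subsection 2.4. The two numbers coincide at $\alpha=4$. For the densities
\eqref{dens}, stars therefore give the correct order $n^{1/6}\sqrt{\ln n}$ of
the threshold, while its constant is determined by cliques.

The minimum that defines $\gamma_*$ is attained at $y_*\approx0.896$. Thus,
just above the threshold, the exponential order of the moments is produced in
\eqref{low} by a norm near $2\cosh y_*\approx2.86$, far from the spectral
edge. This explains how the moments can diverge for laws that satisfy the edge
universality criterion of \cite{LY}.

Three questions are not settled here. At $\gamma=\gamma_*$ we prove only that
$\tilde M_{2s}=4^se^{o(s)}$. For truncation levels above the range of Theorem
1 we do not find the threshold; when $U_n\gg\sqrt n$, a single element can
create an outlier, as in \cite{A}. Finally, our theorems concern real
symmetric matrices. However, the proof of \eqref{hub} needs no upper bound on
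$U_n$ and applies equally to the real parts of the elements of a Hermitian
matrix. For the densities \eqref{dens} and $U_n\ge2uw_n$ we have
$p_n=n^{-2+o(1)}$. Hence the divergence proved in \cite{K2} holds in both
symmetry classes for all $U_n\ge Cn^{1/6}\sqrt{\ln n}$, where $C$ depends only
on $\vartheta$ and $v$.

\end{document}
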